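# The Minimax Rate of Byzantine-Resilient Partial-Model Learning under Arbitrary Resource Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**—In partial-model learning, client $n$ trains at most a fraction $k_n$ of the model in each round. An adversary who sees the masks and then corrupts $f$ of the $N$ clients can concentrate on one region of the model. The usual remedy is to cover every region $2f+1$ times. This paper determines the minimax rate for smooth nonconvex objectives on finely partitioned models, up to absolute constants and the usual error floor of full-model robust aggregation. The result holds for every budget profile, every $f<N/2$, every level of heterogeneity and every positive noise level. The optimal algorithm treats the received updates as proposals that span a subspace, and then audits a few regions to recover the projection of the gradient onto it. Above the floor, a lying client therefore does no more harm than a silent one, and $(f+1)$-fold coverage suffices outside the audit. The matching lower bound holds for all randomized protocols with adaptively chosen masks.

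**Index Terms**—Byzantine resilience, partial-model training, heterogeneous resources, minimax rates, nonconvex optimization.

## I. INTRODUCTION

Many devices can afford to update only part of a large model, so a server assigns each of them a mask that fits its budget [2]–[4]. This weakens the usual defense against faulty devices. A small coalition can be a majority among the clients that train a particular region.

Yuan et al. [1] identified this difficulty and studied it with a Byzantine set that changes from round to round. Their algorithm, BRCL, aggregates each region robustly. Its analysis assumes that the minimum coverage $\Gamma^*$ is at least $2f+1$. They announce the rate $1/\sqrt{TK(\Gamma^*-f)}$ for $K$ rounds with $T$ samples per client and round, and call it asymptotically optimal. However, the factor $\Gamma^*-f$ comes from the step size, as their Remark VI.3 explains. Their noise and heterogeneity terms do not decrease with $K$ and grow with the number of regions, and they give no lower bound.

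This leaves the basic question open: *given the clients' budgets, how fast can any protocol learn against $f$ moving Byzantine clients?*

We answer it with a matching algorithm and lower bound. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\delta^2$ the heterogeneity and $\sigma^2$ the sample variance. Robust aggregation of full gradients already has squared error of order
$$\varepsilon_0^2:=\frac{f}{N-2f}\Big(\delta^2+\frac{\sigma^2}{T}\Big).\tag{1}$$
Our contributions are the following. The displayed rates are for the squared error, between this floor and the trivial bound $L\Delta$.

- We determine the minimax rate for **every budget profile** (Theorem VI.1). For equal budgets with total $\Gamma=\sum_nk_n$, it is
$$\frac{L\Delta}{K}\Big(1+\frac f\Gamma\Big)+\sqrt{\frac{L\Delta\,(f\delta^2+\sigma^2/T)}{\Gamma K}}.$$
The full coverage $\Gamma$ reduces sampling noise, but only $\Gamma/f$ is effective against heterogeneity.
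- We find **the correct form of the rate announced in [1]**. On homogeneous data, the statistical term is $\sigma\sqrt{L\Delta/(TK\Gamma_f)}$, where $\Gamma_f$ is the total budget without the $f$ largest budgets.
- We show that **an honest majority in each region is unnecessary**. On homogeneous data, $f+1$ full-model clients give the $L\Delta/K$ term of gradient descent, however small the other budgets are.

The algorithm needs sufficiently many regions, and its clients freeze the parameters outside their masks instead of zeroing them. The lower bound needs neither restriction.

## II. RELATED WORK

### A. Resource-Constrained Learning

HeteroFL [2], adaptive pruning [3] and FedRolex [4] train submodels without Byzantine clients. Our rolling masks follow [4]. Hu and Reingold [11] study robust mean estimation with missing coordinates when the coverage is a large multiple of the number of outliers. They also discuss merging incomplete samples into complete ones, as our teams do.

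The standard lower bounds for finding stationary points are those of Carmon et al. [18] and Arjevani et al. [19]. We borrow their ideas of a chain of hidden directions and of an oracle that rarely shows the next one. Recent zeroth-order lower bounds also charge a cost for each hidden stage [20], [21]. We construct a chain suited to masks and corruption, in which the clients carry the signal with different strengths.

### B. Byzantine-Robust Learning

The trimmed mean was analyzed in [5]. The coefficient $f/(N-2f)$ in (1) is order-optimal for robust aggregation, and a floor of order $f\delta^2/N$ is unavoidable [6], [7]. Changing Byzantine identities are studied for full models in [8].

The closest rates come from sparsified training with a fixed Byzantine set. Take equal budgets $k$, exact gradients and $f\le N/3$. RoSDHB [10] has squared error $O(L\Delta/(kK)+f\delta^2/N)$. Under an additional Hessian-variance assumption, Byz-DASHA-PAGE [9] replaces $1/k$ by at best $1+(N^{-1/2}+\sqrt{f/N})/k$, as computed in [10]. Our rate is never of larger order than the first. On homogeneous data our factor is $1+f/(Nk)$, which improves on both. Near the heterogeneity floor, [9] can be faster under its stronger assumptions.

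The audit has several precedents. For exactly replicated gradients, DRACO [12] uses $2f+1$ copies, and Hofmeister et al. [13] reduce this to $f+1$ by letting the server compute disputed gradients. Semi-verified methods [14], [15] use trusted data to choose from a list or to correct an estimate within a subspace. Egger et al. [16] aggregate robustly within a random subspace. Our server has no data, and honest reports need not agree. We choose the audited regions by leverage-score sampling [17].

## III. PRELIMINARIES

### A. System Model

The coordinates of $\mathbb R^d$ are divided into $I$ regions of equal size, and $\Pi_i$ is the projection onto region $i$. The budgets are $1\ge k_1\ge\dots\ge k_N>0$. Put $\Gamma_j=\sum_{n>j}k_n$ and $\Gamma=\Gamma_0$.

A *protocol* runs for $K$ rounds. In each round the server gives client $n$ a point and a mask of at most $k_nI$ regions. The client draws $T$ stochastic gradients at that point, sees only their masked coordinates, and replies. The server may be any adaptive randomized rule, and it finally outputs $\hat x$. Clients keep no state between rounds.

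In a *local-step protocol*, a client may choose each of its $T$ points from the server's instructions and from what it has seen so far. The points are arbitrary, so they may be pruned models. BRCL belongs to this larger class.

### B. Byzantine Setting

Let $1\le f<N/2$. The adversary knows the instance, the protocol and the entire past. In each round it sees the points and masks and then corrupts at most $f$ clients. The round's samples are drawn next. The adversary replaces the corrupted clients' replies by arbitrary messages, which may depend on these samples.

### C. Optimization Objective

Client $n$ has a differentiable loss $F_n$, and $F=\frac1N\sum_nF_n$. The minimax error is
$$\varepsilon^*(K)=\sup_{d}\ \inf_{\text{protocol}}\ \sup_{\text{instance, adversary}}\mathbb E\|\nabla F(\hat x)\|,$$
where $d$ ranges over multiples of $I$ and the instances satisfy Assumptions V.1–V.3 below. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

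## IV. ALGORITHM

Fix an integer $1\le R\le\lceil1/k_N\rceil$. One descent step takes $8R$ proposal rounds and at most $8R$ audit rounds, all at the same point $x$. An honest client reports the masked average of its $T$ stochastic gradients. We assume
$$I\ge C_0\,Nk_N^{-2}\log(2N/k_N)\tag{2}$$
for a large absolute constant $C_0$. Regions may be single parameters.

### A. Mask Generation

Set
$$q_n=Rk_n,\qquad \pi_n=\min\{1,q_n\},\qquad \pi(A)=\sum_{n\in A}\pi_n.\tag{3}$$
Let $\bar q_n$ be the integer power of two in $(2q_n,4q_n]$, and let $\bar\pi_n=\min\{1,\bar q_n\}$.

List the clients in order and cut the list whenever the running sum of the $\bar\pi_n$ reaches an integer. These numbers are nonincreasing powers of two, so the sum never skips an integer. This gives $Q=\lfloor\sum_n\bar\pi_n\rfloor$ *teams*, each of total share one. Leftover clients take part only in the audit.

Add at most $I$ dummy regions so that the number of regions is a multiple of $8R/\bar\pi_N$. This is possible by (2). Divide the regions into $8R$ equal *slabs*.

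In proposal round $r$, every team divides slab $r$ among its members in proportions $\bar\pi_n$. The divisions are uniformly random and independent. A client with $\bar q_n>1$ also trains slabs $r+j$ modulo $8R$, for the *offsets* $j=1,\dots,\bar q_n-1$. Client $n$ thus receives at most $\bar q_n\cdot 2I/(8R)\le k_nI$ regions.

### B. Proposal Subspace

The server cuts every masked report into its restrictions to slabs. Let $V$ be the span of all these pieces, including those from corrupted clients. Let $P$ be the orthogonal projection onto $V$, and let $D=\dim V\le32NR^2$.

### C. Audit

If $D=0$, set $\hat g=0$. Otherwise let $\ell_i=\operatorname{tr}(P\Pi_i)$, so that $\sum_i\ell_i=D$. Draw $H=\lceil100D\ln(eD)\rceil$ regions $i_1,\dots,i_H$ independently with probabilities $\ell_i/D$. All $N$ clients report on these regions, with a common mask in each round. By (2), this takes at most $8R$ rounds.

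Let $y_h$ be the coordinatewise trimmed mean of the reports on region $i_h$, which discards the $f$ largest and $f$ smallest values. Regard $y_h$ as a vector supported on that region, and set
$$\hat g=\sum_{h=1}^Hc_hPy_h,\qquad c_h=\frac{D}{H\ell_{i_h}}.\tag{4}$$

### D. Complete Procedure

**Algorithm 1** (Propose and audit)

1. Set $x_0=0$ and $J=\lfloor K/(16R)\rfloor$. If $J=0$, output $x_0$.
2. For $t=0,\dots,J-1$:
   - run the proposal rounds at $x_t$ and form $V$;
   - run the audit and compute $\hat g$;
   - set $x_{t+1}=x_t-\eta\hat g/\|\hat g\|$, where $\eta=\sqrt{\Delta/(LJ)}$ and $0/0=0$.
3. Output one of $x_0,\dots,x_{J-1}$ uniformly at random.

The server performs only sorting, sampling and linear algebra of polynomial size.

## V. ANALYSIS

### A. Assumptions

**Assumption V.1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption V.2 (Heterogeneity).** For all $x$, $\frac1N\sum_n\|\nabla F_n(x)-\nabla F(x)\|^2\le\delta^2$.

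**Assumption V.3 (Noise).** Samples are independent, and the stochastic gradient $G_n(x)$ has mean $\nabla F_n(x)$. There is $\sigma>0$ such that, for all $x$,
$$\sum_i\max_n\mathbb E\|\Pi_i(G_n(x)-\nabla F_n(x))\|^2\le\sigma^2.$$

Remark VI.4 discusses the weaker assumption of a separate variance bound for each client.

Write $v=\sigma^2/T$. For any integer $R\ge1$, define $q_n$ and $\pi_n$ by (3). Call a set $A$ of clients *silenceable* if $\pi(A)<f+1$. Such a set cannot give every region $f+1$ distinct trainers within $R$ rounds. Define
$$\psi(q)=\frac{q}{N\delta^2q+v},\qquad S=\min_{A\text{ silenceable}}\ \sum_{n\notin A}\psi(q_n),\qquad \omega(R)^2=\frac1S-\delta^2.\tag{5}$$
The function $\psi$ is increasing and concave, with $\psi(q)\le q/v$ and $N\delta^2\psi(q)<1$. Hence $\omega(R)>0$. Also, $\omega(R)=\infty$ exactly when the set $[N]$ of all clients is silenceable.

### B. The Proposal Subspace Nearly Contains the Gradient

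Fix $x$ and suppose that $\omega=\omega(R)$ is finite. Write $g=\nabla F(x)$ and $g_n=\nabla F_n(x)$. Let $A^*=\{n^*+1,\dots,N\}$ be the longest silenceable suffix of the client list. Then
$$|A^*|\ge f,\qquad \pi(A^*)+\pi_{n^*}\ge f+1.\tag{6}$$
The leftover clients have total share below one, so they belong to $A^*$.

A *visit* to a slab is either the combined report of a team on it, or the report of one client on it at an offset $j\ge1$. A visit is *intact* if none of its authors is corrupted in that round. For the analysis, give a visit by team $t$ the weight
$$b_t=\Big(N\delta^2\max_{n\in\text{team }t}\bar\pi_n+v\Big)^{-1},$$
and give a visit at offset $j$ the weight $\psi(j+1)-\psi(j)$. All weights are at most $1/v$.

**Lemma V.4 (Surviving weight).** *The intact visits to each slab have total weight at least $S/4$.*

*Proof.* The $b_t$ are nondecreasing, and all team visits to a slab occur in one round. The intact ones therefore weigh at least $Z_0=b_1+\dots+b_{Q-f}$.

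The visits at offset $j$ also occur in one round, so at least $|\{n>f:\bar q_n>j\}|$ of them are intact. Summing over $j$, these weigh at least
$$\sum_{n>f}\big(\psi(\bar q_n)-\psi(\bar\pi_n)\big)\ge Z_1:=\sum_{n>f}\big(\psi(q_n)-\psi(\pi_n)\big).$$

We claim that
$$Z_0\ge\sum_{n\le n^*}\psi(\pi_n).\tag{7}$$
If $\bar\pi_{n^*}=1$, the first $n^*$ teams are singletons of weight $\psi(1)$, and (6) gives $Q\ge n^*+f$. This proves (7).

Otherwise $\bar\pi_n>2\pi_n$ for all $n\ge n^*$, so these clients have total share above $2f+2$. The team $t^*$ containing $n^*$ then satisfies $Q-t^*+2>2f+2$, and in particular $t^*+1\le Q-f$. Every member of team $t$ has a share at least as large as any in team $t+1$. Thus $\sum_{n\in\text{team }t}\psi(\bar\pi_n)\le b_{t+1}$, and summing over $t\le t^*$ proves (7).

If $v\le N\delta^2$, then $\psi(q_n)\le2\psi(\pi_n)$. Taking $A=A^*$ in (5) and using (7) gives $S\le2Z_0$.

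If $v>N\delta^2$, then $b_t\ge1/(2v)$. Since $\pi([N])\ge f+1$,
$$Z_0\ge\frac{\lfloor\pi([N])\rfloor-f}{2v}\ge\frac{\pi([N])-f}{4v}.$$
The longest silenceable prefix $A$ contains the first $f$ clients and has $\pi(A)\ge f$. Hence $S\le(\pi([N])-f)/v+Z_1\le4Z_0+Z_1$. ∎

**Lemma V.5 (Approximation).**
$$\mathbb E\|g-Pg\|^2\le\frac{\|g\|^2}{100}+C\Big(\omega^2+\frac vN\Big).$$

*Proof.* We exhibit two vectors in $V$. They may depend on the corrupted sets, because the server never has to compute them.

*First vector.* Let $Z=S/4$. For each slab, take its intact visits in time order until their weights total $Z$, reducing the last weight if necessary. Lemma V.4 makes this possible. Let $z$ equal their weighted average on that slab. Each weight is determined before the corresponding samples are drawn.

The error $z-g$ is a heterogeneity part plus a noise part. Consider all visits, intact or not, in which client $n$ reports on a given region. Their expected total weight is at most $\psi(\bar q_n)$. By Jensen's inequality, the heterogeneity part has second moment at most
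$$\frac1Z\sum_n\psi(\bar q_n)\|g_n-g\|^2\le\frac1Z.$$

By Assumption V.3, there are numbers $v_r$ with $\sum_rv_r\le v$ that bound the conditional noise variance of every visit to slab $r$. The weighted noises of different visits to a slab are orthogonal martingale differences. The weights used are at most $1/v$ and sum to $Z$, so the noise part has second moment at most $\sum_rv_r/(vZ)\le1/Z$. Therefore
$$\mathbb E\|z-g\|^2\le4/Z=16(\omega^2+\delta^2).$$
This proves the lemma when $\delta^2\le1600(\omega^2+v/N)$.

*Second vector.* Suppose that $\delta^2>1600(\omega^2+v/N)$. Let $u_n=N\delta^2\psi(\pi_n)$ for $n\le n^*$, and let $u_n=0$ otherwise. Put $m=\frac1N\sum_n(1-u_n)$. Since $\psi(q_n)-\psi(\pi_n)\le v/(N\delta^2)^2$,
$$m\le1-\delta^2S+\frac{v}{N\delta^2}\le\frac{\omega^2+v/N}{\delta^2}\le\frac1{1600}.\tag{8}$$
With $s=|A^*|$, (6) gives $\pi_n\ge(f+1)/(s+1)\ge f/s$ for $n\le n^*$. Also $s\le Nm$. Hence
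$$f/\bar\pi_n\le Nm\qquad(n\le n^*).\tag{9}$$

On slab $r$, define $z'$ as the sum of the honest reports on that slab in round $r$, with the report of client $n$ multiplied by $u_n/(N\bar\pi_n)$. Let $\Lambda=\|g\|^2+\delta^2$, so that $\frac1N\sum_n\|g_n\|^2\le\Lambda$. The error $z'-g$ is the sum of four terms.

1. The bias $\frac1N\sum_n(u_n-1)g_n$ has squared norm at most $m\Lambda$, by Cauchy–Schwarz.
2. The second term is the centered error from the random divisions, before any report is removed. Teams are independent and each gives a region to exactly one member. Its second moment is therefore at most $N^{-2}\sum_{n\le n^*}\|g_n\|^2/\bar\pi_n\le m\Lambda$, by (9).
3. Corruption removes at most $f$ noiseless summands from each region. By Cauchy–Schwarz, the removed part has second moment at most $fN^{-2}\sum_{n\le n^*}\|g_n\|^2/\bar\pi_n\le m\Lambda$.
4. The honest noise has second moment at most $N^{-2}\sum_nu_n^2v/\pi_n=\frac{\delta^2}N\sum_nu_n(1-u_n)\le m\delta^2$.

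Thus $\mathbb E\|z'-g\|^2\le16m\Lambda$, and (8) completes the proof. ∎

### C. Audit Error

**Lemma V.6 (Recovering the projection).** *Conditionally on the proposal rounds,*
$$\mathbb E\|\hat g-Pg\|\le\|g\|/10+4\varepsilon_0.$$

*Proof.* Write $y_h=\Pi_{i_h}g+e_h$. The sum $\sum_hc_hP\Pi_{i_h}g$ has mean $Pg$. Since $\|P\Pi_i\|^2\le\ell_i$, its variance is at most $(D/H)\|g\|^2\le\|g\|^2/100$.

To bound $e_h$, fix a coordinate. Let $\mu$ and $s^2$ be the empirical mean and variance of the $N$ reports before corruption. Replacing $f$ values moves each order statistic by at most $f$ ranks. The trimmed mean therefore lies between the means of the lowest and the highest $N-2f$ uncorrupted values. By Cauchy–Schwarz, the mean of any $N-2f$ of these values is within $s\sqrt{2f/(N-2f)}$ of $\mu$.

This bound does not depend on the adversary. Taking expectations over the samples and the audited regions gives
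$$\mathbb E\sum_hc_h\|e_h\|^2\le\frac{4f}{N-2f}(\delta^2+v)+\frac{2v}N\le6\varepsilon_0^2.$$

Let $W=\sum_hc_hP\Pi_{i_h}P$. We use the matrix Chernoff inequality [22, Theorem 5.1.1]: a sum $W$ of independent positive semidefinite $D\times D$ matrices of norm at most $\beta$ satisfies
$$\mathbb E\|W\|\le(e-1)\|\mathbb EW\|+\beta\ln D.$$
Here $W$ acts on $V$, with $\mathbb EW=P$ and $\beta=D/H$. Thus $\mathbb E\|W\|\le2$. Two applications of Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_hc_hPe_h\Big\|\le\mathbb E\Big[\|W\|\sum_hc_h\|e_h\|^2\Big]^{1/2}\le\sqrt{12}\,\varepsilon_0,$$
where the square root is inside the expectation. ∎

### D. A Hard Instance

The quantity $\omega(R)$ also measures how well a signal can be hidden among the clients.

**Lemma V.7 (Hiding a signal).** *There are a silenceable set $A$ and numbers $a_1,\dots,a_N$ with average one such that*
$$\frac1N\sum_n(a_n-1)^2\le\frac{\delta^2}{\omega(R)^2},\qquad\sum_{n\notin A}\frac{q_na_n^2}{v}\le\frac1{\omega(R)^2}.$$

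*Proof.* If $\omega=\omega(R)$ is infinite, take $A=[N]$ and $a_n=1$. Otherwise let $A$ attain the minimum in (5). Put $\psi_n=\psi(q_n)$ outside $A$ and $\psi_n=0$ on $A$. Let $m=1-\delta^2S=S\omega^2$ and $a_n=(1-N\delta^2\psi_n)/m$. These numbers have average one. With $X=\delta^2(N\sum_n\psi_n^2-S^2)\ge0$, direct calculation gives
$$\frac1N\sum_n(a_n-1)^2=\frac{\delta^2X}{m^2},\qquad\sum_{n\notin A}\frac{q_na_n^2}v=\frac{Sm-X}{m^2}.$$
The second expression is nonnegative, so $X\le Sm$. Both claims follow from $S/m=1/\omega^2$. ∎

Next we build an objective that requires $M$ such signals to be found one after another. Choose distinct coordinates $\iota_1,\dots,\iota_M$, called *links*. A *corner* is a vector with entries in $\{0,1\}$ on the links and zero elsewhere. Let $w_j$ be the corner with ones on exactly the first $j$ links. For a corner $z\ne w_M$, let $\iota(z)$ be the first link on which $z$ is zero.

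Let
$$\varphi(t)=\max\{0,\min\{2t,1,2-t\}\},\qquad\Phi(t)=\int_0^t\varphi\in[0,5/4].$$
Let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial function that equals one for $\|x\|\le1/8$ and zero for $\|x\|\ge1/4$. Choose it with $\|\nabla\chi\|\le16$ and with Hessian norm bounded by an absolute constant. For $\kappa=1/50$ and any $\rho\ge40M$, define
$$B(x)=\frac{\|x\|^2}2-\chi(x/\rho)\sum_{\ell=1}^M\Phi(x_{\iota_\ell}),\qquad\Psi(x)=\kappa\sum_{z\ne w_M}\chi(x-z)\,x_{\iota(z)}.$$
Every corner is stationary for $B$. The local term $\Psi$ points each corner other than $w_M$ toward its first missing link. Set
$$F_n=B-a_n\Psi,\qquad F=B-\Psi.\tag{10}$$

**Lemma V.8 (Geometry).** *We have $\|\nabla\Psi\|\le5\kappa$ and $F(0)-\inf F\le2M$. The gradient of $F$ is $L_0$-Lipschitz for an absolute constant $L_0$. Moreover, $\|\nabla F(x)\|\ge\kappa$ whenever $\|x-w_M\|\ge1/8$.*

*Proof.* The summands of $\Psi$ have disjoint supports, and $|x_{\iota(z)}|\le1/4$ on the support for $z$. Thus $|\Psi|\le\kappa/4$ and $\|\nabla\Psi\|\le5\kappa$, and the Hessian of $\Psi$ is bounded by an absolute constant. Since $F(0)=0$, the gap is at most $2M$.

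The function $\sum_\ell\Phi(x_{\iota_\ell})$ is bounded by $5M/4$, and its gradient is $2$-Lipschitz with norm at most $\sqrt M$. The product rule and $\rho\ge40M$ give the smoothness claim.

If $\|x\|>\rho/8$, then $\Psi$ vanishes near $x$, and $\|\nabla F(x)\|\ge5M-\sqrt M-1/2>\kappa$.

Now let $\|x\|\le\rho/8$. Since $|t-\varphi(t)|\ge\operatorname{dist}(t,\{0,1\})$, the norm $\|\nabla B(x)\|$ is at least the distance from $x$ to the nearest corner. If this distance is at least $1/8$, then $\|\nabla F(x)\|\ge1/8-5\kappa\ge\kappa$. Otherwise $x$ is within $1/8$ of a corner $z\ne w_M$. The derivative of $F$ in coordinate $\iota(z)$ is then $-|x_{\iota(z)}|-\kappa$. ∎

### E. Delaying the Discovery of Links

**Lemma V.9 (Delay).** *For all sufficiently large $d$, the following hold.*

*(a) Every protocol has worst-case error at least $c\sqrt{L\Delta/K}$.*

*(b) For a given integer $R\ge32$, every local-step protocol has worst-case error at least $c\min\{\sqrt{L\Delta},\sqrt{L\Delta R/K},\omega(R)\}$.*

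*Proof.* We prove (b) first, and allow client $n$ any mask of at most $k_nd$ coordinates.

*Scaling.* Let $\gamma$ be a sufficiently small absolute multiple of the minimum in (b), so that $\gamma\le\omega(R)$ and
$$M:=\Big\lfloor\frac{L\Delta}{2L_0\gamma^2}\Big\rfloor\ge\max\Big\{1,\frac{128K}R\Big\}.$$
Take $A$ and $a_n$ from Lemma V.7, and choose the links uniformly without replacement. The instance consists of the functions $(L_0\gamma^2/L)F_n(Lx/(L_0\gamma))$, with $F_n$ as in (10). By Lemmas V.7 and V.8, it satisfies Assumptions V.1 and V.2. We work with the unscaled functions, for which the variance allowance is $\bar\sigma^2=\sigma^2/\gamma^2$.

*The oracle.* For a small $\theta\in(0,1/2)$, let $x^\circ$ be $x$ with all entries of magnitude at most $\theta$ set to zero. Let $\mathbf e_\iota$ denote a coordinate vector. Write
$$\nabla B(x)=x-\chi(x/\rho)\sum_\ell\varphi(x^\circ_{\iota_\ell})\mathbf e_{\iota_\ell}+r_1(x),$$
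$$\nabla\Psi(x)=\tau(x)+\kappa x^\circ_{\iota(z)}\nabla\chi(x-z)+r_2(x),\qquad\tau(x)=\kappa\chi(x-z)\mathbf e_{\iota(z)}.$$
Here $z\ne w_M$ is the corner within $1/4$ of $x$. If there is none, all terms in the second line are zero. The remainders satisfy $\|r_1\|\le2\theta\sqrt M+20M/\rho$ and $\|r_2\|\le\theta$.

To *thin* a nonzero vector $y$, return $y/p$ with probability $p=\min\{1,3\|y\|^2/\bar\sigma^2\}$ and zero otherwise. The result is unbiased, with covariance at most $(\bar\sigma^2/3)\,yy^\top/\|y\|^2$.

Obtain $G_n$ from $\nabla F_n$ by independently thinning $r_1$, $a_nr_2$ and $a_n\tau$. Their directions do not depend on $n$, so Assumption V.3 holds.

Implement thinning by comparing a uniform coin with $p$. For $a_n\tau$, each sample has a separate coin for each link. Client $n$ is *lit for link $\ell$* in a round if one of its $T$ coins for that link is below $a_n^2/\bar\sigma^2$. This has probability at most $\gamma^2a_n^2/v$. Choose $\theta$ small and $\rho$ large enough that, with probability at least $15/16$, no coin in any of the $KNT$ calls is small enough to show a remainder.

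*Truncated oracles.* The *level-$j$ oracle* omits the remainders, sets $x^\circ_{\iota_\ell}=0$ for $\ell>j$, and keeps only the corners $z\le w_j$ with $z\ne w_j$. It depends only on the first $j$ links and their coins.

Call $x$ *$j$-quiet* if $\|x\|>\rho$, or if $|x_{\iota_\ell}|\le\theta$ for all $\ell>j$. The formulas above give the following property.

($*$) If $x$ is $j$-quiet and no remainder is shown, then $G_n(x)$ equals the level-$j$ oracle, except possibly in coordinate $\iota_{j+1}$ when client $n$ is lit for link $j+1$.

*The ideal execution.* A client *holds* a coordinate if its mask contains it. Start with level $j=0$. In each round, once the masks are chosen, do the following, never raising $j$ above $M$.

1. While more than $f$ members of $A$ hold $\iota_{j+1}$, increase $j$. Then compute the replies of all members of $A$ from the level-$j$ oracle.
2. While some client outside $A$ holds $\iota_{j+1}$ and is lit for it, increase $j$. Then compute all other replies from the level-$j$ oracle.

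Let $\mathcal X_j$ be the same execution with the level capped at $j$. It depends only on the first $j$ links, their coins and the protocol's randomness. Every point queried at level $j$ in the ideal execution is also queried in $\mathcal X_j$. If the final level is $j$, the two outputs agree.

A point of norm at most $\rho$ has at most $\rho^2/\theta^2$ entries of magnitude above $\theta$. For $d\ge2M$, each query or output of $\mathcal X_j$ therefore fails to be $j$-quiet with probability at most $2M\rho^2/(\theta^2d)$. For large $d$, a union bound shows that, with probability at least $15/16$, these points are $j$-quiet for every $j$.

*The adversary.* The real adversary tracks the level. After the loop in step 1, it corrupts the members of $A$ that hold $\iota_{j+1}$ and computes their replies from the level-$j$ oracle. There are at most $f$ of them, and this choice uses no current samples. By ($*$) and induction over the calls, the real and ideal executions coincide on the two events above, which hold together with probability at least $7/8$.

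*Speed of the level.* Let $t_\ell$ be the round in which level $\ell$ is reached, with $t_0=1$. Condition on the first $\ell-1$ links and on $\mathcal X_{\ell-1}$, whose masks agree with the ideal ones through round $t_\ell$. In each round, client $n$ holds $\iota_\ell$ with probability at most $2k_n$, independently of its coins for that link.

Suppose that $j_0$ members of $A$ have $q_n\ge1$. Since $A$ is silenceable, $j_0\le f$, and the other members satisfy $\sum q_n<f+1-j_0$. The test in step 1 needs at least $f+1-j_0$ of those other members to hold $\iota_\ell$. By Markov's inequality, this has probability at most $2/R$ per round. By Lemma V.7, the test in step 2 succeeds with probability at most
$$\sum_{n\notin A}2k_n\frac{\gamma^2a_n^2}{v}\le\frac2R.$$

Let $\lambda=\lfloor R/32\rfloor$. Call link $\ell$ *fast* if level $\ell$ is reached and $t_\ell-t_{\ell-1}<\lambda$. Each link is fast with probability at most $4\lambda/R\le1/8$. Since $M\lambda/2\ge K$, reaching level $M$ requires more than $M/2$ fast links. This has probability at most $1/4$.

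Thus, with probability at least $5/8$, the real output is $j$-quiet for some $j<M$. It is then at distance at least $1/8$ from $w_M$. By Lemma V.8, the scaled expected error is at least $\kappa\gamma/2$. Some fixed choice of links attains this average, which proves (b).

*Part (a).* Take $a_n=1$ and $\gamma=c\sqrt{L\Delta/K}$, so that $M>K$. Corrupt nobody, and answer round $r$ of the ideal execution from the level-$r$ oracle. Without local steps, the points of round $r$ depend on the links only through the first $r-1$. The same union bound makes them $(r-1)$-quiet. At such points, $G_n$ equals the level-$r$ oracle unless a remainder is shown. The real output is therefore $K$-quiet with probability at least $7/8$, and Lemma V.8 applies. ∎

## VI. MAIN RESULT

With $\omega$ as in (5), define
$$\mathcal E(K)=\min\Big\{\sqrt{L\Delta},\ \inf_{R\in\{1,2,\dots\}}\max\Big\{\sqrt{\frac{L\Delta R}K},\ \omega(R)\Big\}\Big\}.$$

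**Theorem VI.1 (Minimax rate for arbitrary budgets).** *Let $1\le f<N/2$, let the budgets be arbitrary, and suppose that (2) holds. Then, for all $K$ and $T$,*
$$c\,\mathcal E(K)\le\varepsilon^*(K)\le C\big(\mathcal E(K)+\varepsilon_0\big).$$
*If $f\le N/3$ and $\sigma^2/T\le\delta^2$, then $\varepsilon^*(K)\asymp\mathcal E(K)$ for every $K$.*

*The lower bound does not require (2). It also holds for local-step protocols whenever $\mathcal E(K)>6\sqrt{L\Delta/K}$.*

*Proof.* *Upper bound.* Smoothness gives $\|\nabla F(0)\|\le\sqrt{2L\Delta}$, so outputting zero attains the first term in $\mathcal E$.

Run Algorithm 1 with any $R\le R_0:=\lceil1/k_N\rceil$ for which $\omega(R)$ is finite. Since $v/N\le\varepsilon_0^2$, Lemmas V.5 and V.6 give, at every step and conditionally on the past,
$$\mathbb E\|\hat g-g\|\le\|g\|/5+C(\omega(R)+\varepsilon_0).$$
We also have $\langle g,\hat g/\|\hat g\|\rangle\ge\|g\|-2\|\hat g-g\|$. Smoothness therefore yields
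$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\tfrac35\eta\,\mathbb E\|\nabla F(x_t)\|+C\eta(\omega(R)+\varepsilon_0)+\tfrac12L\eta^2.$$
Summing over $t$ gives
$$\mathbb E\|\nabla F(\hat x)\|\le C\big(\sqrt{L\Delta R/K}+\omega(R)+\varepsilon_0\big).\tag{11}$$
This also holds when $J=0$, because then $K<16R$.

At $R=R_0$ every $q_n$ is at least one, so $\omega(R_0)^2\le(f\delta^2+v)/(N-f)\le\varepsilon_0^2$. Running with $R_0$ therefore attains (11) for every larger $R$ too. This proves the upper bound.

Any $f$ clients form a silenceable set, so $\omega(R)^2\ge f\delta^2/(N-f)$ for all $R$. If $f\le N/3$ and $v\le\delta^2$, then $\varepsilon_0^2\le6\omega(R)^2$, and $\varepsilon_0$ can be dropped from (11).

*Lower bound.* If $\mathcal E\le6\sqrt{L\Delta/K}$, use Lemma V.9(a). Otherwise let $R$ be the largest integer with $\sqrt{L\Delta R/K}<\mathcal E$. Then $R\ge36$ and $\sqrt{L\Delta R/K}\ge\mathcal E/\sqrt2$. The definition of $\mathcal E$ forces $\omega(R)\ge\mathcal E$. Lemma V.9(b) completes the proof. ∎

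**Corollary VI.2 (Equal budgets).** *If every $k_n$ equals $\Gamma/N$, then*
$$\mathcal E(K)^2\asymp\min\Big\{L\Delta,\ \frac{L\Delta}K\Big(1+\frac f\Gamma\Big)+\sqrt{\frac{L\Delta\,(f\delta^2+\sigma^2/T)}{\Gamma K}}+\frac{f\delta^2}N\Big\}.$$

*Proof.* Let $q=R\Gamma/N$ and $\pi=\min\{1,q\}$. If $R\Gamma<f+1$, then $\omega(R)=\infty$. Whenever $\omega(R)$ is finite, the largest silenceable set has size $s\in[f/\pi,(f+1)/\pi)$, and
$$\omega(R)^2=\frac{s\delta^2+v/q}{N-s}\ge c\Big(\frac{f\delta^2}N+\frac{f\delta^2+v}{R\Gamma}\Big).$$
For $R\Gamma\ge2(f+1)$ we have $s\le N/2$, so the reverse inequality holds up to a constant. Optimizing over $R$ gives the claim. ∎

**Corollary VI.3 (Homogeneous data, arbitrary budgets).** *Let $\delta=0$ and $R_f=\max_{0\le j\le f}(f+1-j)/\Gamma_j$. Then*
$$\mathcal E(K)^2\asymp\min\Big\{L\Delta,\ \frac{L\Delta(1+R_f)}K+\sigma\sqrt{\frac{L\Delta}{TK\Gamma_f}}\Big\}.$$

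*Proof.* Since $\pi([N])=\min_j(j+R\Gamma_j)$, the value $\omega(R)$ is finite exactly when $R\ge R_f$. Taking $A=\{1,\dots,f\}$ gives $\omega(R)^2\ge v/(R\Gamma_f)$.

Let $R\ge2R_f$, and let $A$ be silenceable with $j\le f$ members having $q_n\ge1$. Then
$$\sum_{n\notin A}q_n\ge R\Gamma_j-(f+1-j)\ge R\Gamma_j/2\ge R\Gamma_f/2.$$
Hence $\omega(R)^2\le2v/(R\Gamma_f)$. Optimizing over $R$ gives the claim. ∎

In particular, $k_{f+1}=1$ implies $R_f\le1$. This is the example of $f+1$ full-model clients from the introduction.

**Remark VI.4 (The usual variance assumption).** Suppose only that $\mathbb E\|G_n-\nabla F_n\|^2\le\sigma^2$ for each $n$. The lower bound still applies. The only change in the upper bound is the noise of the first vector in Lemma V.5. Counting all visits bounds its second moment by $\sum_n\psi(\bar q_n)/Z^2\le64\sum_n\psi(q_n)/S^2$. Thus (11) remains valid whenever $\sum_n\psi(q_n)\le2S$. For equal budgets this holds once $R\ge\min\{2(f+1)/\Gamma,R_0\}$. The equal-budget rate therefore needs only the usual assumption.

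**Remark VI.5 (Which devices matter).** On homogeneous data, Corollary VI.3 removes the $f$ strongest devices from the noise term. Under heterogeneity, the weakest devices can set the rate instead. As $\sigma\to0$, formula (5) becomes $\omega(R)^2=\delta^2s/(N-s)$, where $s<N$ is the largest number of weakest clients that form a silenceable set. Further resources for the strongest clients do not reduce this error.

## VII. CONCLUSION

We determined the minimax rate of Byzantine-resilient partial-model learning for arbitrary budgets, above the floor of full-model robust aggregation. The rate is governed by which sets of clients the adversary can silence. False reports only enlarge a subspace that the server then audits.

Three cases remain open. The theorem does not locate the error below $\varepsilon_0$ when sampling noise dominates heterogeneity or when $f$ is close to $N/2$. The algorithm does not cover partitions too coarse for (2), or clients that must zero the rest of the model. Finally, the lower bound uses positive noise, although that noise may be arbitrarily small.
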